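# COMPACT FORMULATIONS OF BOOLEAN OPTIMIZATION PROBLEMS CAN REQUIRE EXPONENTIALLY LARGE DENOMINATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the compact linear formulations of a Boolean optimization problem may all be very far from integral. For every large $n$, we construct a 0/1-polytope with a linear formulation of size polynomial in $n$ and with the following property. In every linear formulation with at most $2^n$ inequalities, some vertex gives one of the original variables a value that is irrational or has a denominator larger than $2^n$. A similar bound holds for the slacks at the vertices, whatever projection is used. In particular, the polytope is not an affine image of a small totally unimodular system with small integer right hand sides.

The main tool is a universality theorem. Any system of partition constraints can be hidden in a 0/1-polytope with a compact formulation, in such a way that every small linear or semidefinite formulation has a face projecting onto a relaxation of the system. For semidefinite formulations we derive a weaker bound on denominators: for every fixed $q$, requiring denominators at most $q$ can increase the size from polynomial to exponential in a power of the dimension.

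*Key words:* Boolean optimization, extended formulation, ideal formulation, hidden vertex, total unimodularity, cut polytope

*AMS subject classifications:* 90C57, 52B12, 90C22, 68Q17

## 1. Introduction

Integer programming models of Boolean optimization problems usually contain many variables besides the original ones. In the model of Buchheim and Rinaldi [5], every subexpression of the objective function receives its own variable. If no exclusive disjunctions or equivalences occur, the resulting polytope is isomorphic to a face of a cut polytope. The choice of subexpressions is left to the user, and the best possible outcome is a polytope that is completely described by few inequalities. A general extended formulation asks for less. Only its projection has to be correct, so its vertices may project to fractional points. This raises a basic modeling question: if a problem has a compact linear formulation at all, does it have one that is integral, or half-integral, or at least has moderate denominators?

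In this paper, we show that none of this can be guaranteed. For every large $n$, we construct a 0/1-polytope $P_n$ that has a linear formulation of size polynomial in $n$, with coefficients in $\{0,\pm1\}$. Linear optimization over $P_n$ reduces to a minimum cut problem. Nevertheless, every linear formulation of $P_n$ with at most $2^n$ inequalities has a vertex at which some original variable is irrational or has a denominator larger than $2^n$ (Theorem 5.4). The additional variables, the real coefficients and the affine projection are arbitrary. Up to the polynomial in the exponent, these are the largest denominators that a linear program of polynomial encoding length can have.

We also show that the large numbers cannot be moved into the projection. In each of these formulations, some slack at some vertex is irrational or has a numerator or denominator larger than $2^n$. Hence $P_n$ is not an affine image of a small 2-level polytope, of a 0/1-polytope given by few inequalities with small integer coefficients, or of a small totally unimodular system with small integer right hand sides (Corollary 5.5).

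We first consider a single equation $s+t=w$ in binary variables. We construct a 0/1-polytope on which this equation is not valid and does not define a face. Still, every small formulation of this polytope has a face on which the equation holds and which retains its three binary solutions. We then combine many such polytopes without losing integrality. The result is a universality theorem (Theorem 4.6): a relaxation of any prescribed system of partition constraints, such as the model of [5], can be forced to appear as a projected face of every small formulation. Finally, we choose a system all of whose small linear relaxations have large denominators.

The universality theorem also holds for semidefinite formulations. For these we obtain exponential lower bounds on the size when the denominators are bounded by a fixed constant (Theorem 5.6). We do not obtain exponential denominators in the semidefinite case.

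The closest earlier work is by Pashkovich and Weltge [18]. They call a vertex of a formulation *hidden* if it does not project to a vertex. They prove that hidden vertices can be unavoidable in formulations of minimum size, and they ask whether hidden vertices can always be removed at polynomial cost. For 0/1-polytopes, formulations without hidden vertices are the *ideal* formulations of mixed-integer programming [26]. A negative answer follows from the weakest case of our results, that of denominator one. Kaibel and Walter [13] prove exponential bounds under a different restriction, namely that the formulation is a simple polytope.

The known lower bounds for unrestricted formulations [9, 14, 15, 19, 27] cannot be applied to $P_n$ directly, as it has a compact formulation. Universality is known for particular polytopes, such as traveling salesman polytopes [4] and local marginal polytopes [21]. In contrast, our universality theorem concerns all small formulations of one polytope.

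Our proofs use two established methods. Section 4.2 combines the degree argument of Alekhnovich and Razborov [1] with the rank method of Razborov [22], in the form developed by Pitassi and Robere [20] for the pattern matrices of Sherstov [25]. Section 5.2 adapts the approximation of nonnegative functions by juntas from [7, 10, 14]. We prove the versions that we need.

## 2. The Problem

Let $P$ be a 0/1-polytope. A *formulation* of $P$ consists of a set

$$Q=\{y\in\mathcal A \mid A(y)\succeq 0\}$$

and an affine map $\pi$ with $\pi(Q)=P$. Here $\mathcal A$ is a finite-dimensional real affine space, and $A$ is an affine map into the symmetric $r\times r$ matrices. The number $r$ is the *size* of the formulation. The formulation is *linear* if $A(y)$ is always diagonal. In this case $Q$ is a polyhedron given by $r$ inequalities, and the diagonal entries $\eta_1(y),\dots,\eta_r(y)$ are their *slacks*. In general we call the formulation *semidefinite*. We assume throughout that $Q$ contains no line. This is no restriction, since $A$ and $\pi$ are constant along every line in $Q$.

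If $a/b$ is a fraction in lowest terms with $b>0$, its *denominator* is $b$ and its *height* is $\max\{|a|,b\}$. For irrational numbers, both are defined to be infinite. The *fractionality* of a formulation is the supremum of the denominators of the coordinates of $\pi(y)$, taken over all extreme points $y$ of $Q$. A formulation is *ideal* if its fractionality is one. Our problem is to decide whether small size and small fractionality can be achieved together.

We will encode Boolean problems by equations of the type considered in [5, Section 4.4]. A *partition system* $\Sigma$ has variables $x_0,x_1,\dots$ and consists of the equation $x_0=1$ and of equations

$$\sum_{i\in L}x_i=x_c\qquad\text{with } |L|\ge2 \text{ and } c\notin L. \tag{1}$$

Its *length* $|\Sigma|$ is the number of variables plus the total number of terms. We denote the set of its binary solutions by $X(\Sigma)$, and the polytope of its solutions with all entries in $[0,1]$ by $K(\Sigma)$.

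**Example 2.1.** Consider the model of [5], with one variable for each Boolean subexpression. For every subexpression $f\circ g$, add four variables $y_{00},y_{01},y_{10},y_{11}$ with sum one, and require

$$y_{10}+y_{11}=x_f,\qquad y_{01}+y_{11}=x_g,\qquad \sum_{a\circ b=1}y_{ab}=x_{f\circ g}.$$

If the last sum has a single term, we identify the two variables. This yields a partition system of linear length whose binary solutions correspond to the feasible solutions of the model.

**Example 2.2.** Let $I$ and $\Omega$ be finite sets with $|\Omega|\ge2$, and let $d\geq 1$. The *marginal system* $\Sigma(I,\Omega,d)$ has a variable $x_{S,\xi}$ for every $S\subseteq I$ with $|S|\le d$ and every $\xi\in\Omega^S$. The variable for $S=\emptyset$ is $x_0$. The equations are

$$\sum_{\omega\in\Omega}x_{S\cup\{v\},(\xi,\omega)}=x_{S,\xi}\qquad\text{for } |S|<d,\ v\in I\setminus S,\ \xi\in\Omega^S .$$

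Every $\gamma\in\Omega^I$ defines a binary solution $x(\gamma)$, in which $x_{S,\xi}=1$ if and only if $\gamma$ restricts to $\xi$. The points of $K(\Sigma(I,\Omega,d))$ are the consistent families of probability distributions on the sets $\Omega^S$, as in the relaxations of Sherali and Adams [24].

## 3. Faces and Duality

In this section, we collect standard facts about a nonempty set $Q$ of the form given above.

Every face $F$ of $Q$ is the intersection of $Q$ with an affine subspace, so it has a description of the same size. The extreme points of $F$ are extreme points of $Q$. If $\pi(F)$ is bounded, it is the convex hull of the images of these extreme points [23, Theorem 18.5]. For a subspace $\mathcal W\subseteq\mathbb R^r$, the points $y\in Q$ for which the range of $A(y)$ lies in $\mathcal W$ form a face. Indeed, they are the zeros of the nonnegative affine function $\operatorname{tr}(\Pi A(y))$, where $\Pi$ is the orthogonal projection onto $\mathcal W^\perp$.

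Let $\Lambda$ be an affine function that is nonnegative on $Q$, and let $c$ be its infimum on $Q$. Then there is a matrix $U\succeq0$ with

$$\Lambda(y)=c+\operatorname{tr}(UA(y))\qquad\text{for all } y\in Q. \tag{2}$$

To see this, restrict $y$ to the affine hull of $Q$, and restrict $A(y)$ to the sum of the ranges of all matrices $A(y')$ with $y'\in Q$. The resulting system is strictly feasible, so conic duality applies [3]. In the linear case, (2) reads $\Lambda=c+\sum_i u_i\eta_i$ with $u\ge0$.

Finally, given bounded linear formulations of finitely many polytopes, the construction of Balas [2] yields a linear formulation of the convex hull of their union. For a fixed number of polytopes, the number of its variables and constraints is linear in the total number of the given ones. If all given coefficients and right hand sides belong to $\{0,\pm1\}$, the same holds for the result.

## 4. Hiding a System in a Face

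In the following, we associate a 0/1-polytope with every partition system. It has a compact formulation, no matter how hard the system is. We then show that all its small formulations contain a relaxation of the system.

### 4.1. The Model

We use a $\Delta$-regular bipartite multigraph $H=(V_1\cup V_2,E)$ with $|V_1|=|V_2|=h$ such that

$$\text{every set } W \text{ of at most } h/4 \text{ nodes spans at most } \Delta|W|/8 \text{ edges.} \tag{3}$$

For a suitable constant $\Delta$, such graphs can be constructed for all large square numbers $h$. Take a fixed power of the Margulis expander on $h$ nodes whose nontrivial eigenvalues have absolute value at most $\Delta/8$, and form its bipartite double cover. By the expander mixing lemma, $W$ spans at most $\Delta|W|^2/(4h)+\Delta|W|/16$ edges; see [12]. We fix $\Delta$ and set $\ell=2^{64\Delta}$ and $[\ell]=\{1,\dots,\ell\}$.

Let $E(W)$ be the set of edges meeting a node set $W$, and let $E(u)$ be the star of a node $u$. The stars of $V_1$ partition $E$, and so do the stars of $V_2$. We encode a labeling $\alpha\in[\ell]^E$ by three binary vectors:

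- For $i=1,2$, the vector $[\alpha]_i$ has a coordinate for every $u\in V_i$ and $\xi\in[\ell]^{E(u)}$. It equals one if and only if $\alpha$ restricts to $\xi$.
- The vector $[\alpha]_0$ has a coordinate for every $e\in E$ and $j\in[\ell]$. It equals one if and only if $\alpha_e=j$.

Let $R$ be the convex hull of the binary points $(s,t,w;x^1,x^2,x^0)$ listed in Table 1, where $\alpha$ and $\alpha'$ range over $[\ell]^E$. The last column will be explained in Section 4.2.

| point | $(s,t,w)$ | $x^1$ | $x^2$ | $x^0$ | value of $L_\beta$ |
|---|---|---|---|---|---|
| $o$ | $(0,0,0)$ | $0$ | $0$ | $0$ | $0$ |
| $b(\alpha)$ | $(1,0,1)$ | $[\alpha]_1$ | $0$ | $[\alpha]_0$ | $g_1(\beta[\alpha])$ |
| $c(\alpha')$ | $(0,1,1)$ | $0$ | $[\alpha']_2$ | $0$ | $g_2(\beta[\alpha'])$ |
| $d_0$ | $(0,0,1)$ | $0$ | $0$ | $0$ | $0$ |
| $d(\alpha,\alpha')$ | $(0,0,1)$ | $[\alpha]_1$ | $[\alpha']_2$ | $[\alpha']_0$ | at least $2h-1$ |
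| $a_0$ | $(1,1,1)$ | $0$ | $0$ | $0$ | $1$ |
| $a(\alpha,\alpha')$, $\alpha\ne\alpha'$ | $(1,1,1)$ | $[\alpha]_1$ | $[\alpha']_2$ | $[\alpha]_0$ | $g_1(\beta[\alpha])+g_2(\beta[\alpha'])$ |

Table 1: The vertices of $R$.

These points satisfy the exchange relations

$$b(\alpha)+c(\alpha')=\begin{cases}d(\alpha,\alpha)+a_0&\text{if }\alpha=\alpha'\\ a(\alpha,\alpha')+d_0&\text{if }\alpha\ne\alpha'.\end{cases} \tag{4}$$

**Lemma 4.1.** *The polytope $R$ has a bounded linear formulation with $O(h)$ variables and constraints and with all coefficients in $\{0,\pm1\}$.*

*Proof:* By Section 3, it suffices to treat each row of Table 1 separately. For $i=1,2$, the convex hull of all vectors $[\alpha]_i$ is a product of $h$ simplices of constant dimension, and $[\alpha]_0$ is obtained from $[\alpha]_i$ by summing coordinates. This settles all rows but the last.

For the last row, introduce a variable $\lambda_{e,\xi,\zeta}\ge0$ for every edge $e=uv$ with $u\in V_1$ and all $\xi\in[\ell]^{E(u)}$, $\zeta\in[\ell]^{E(v)}$ with $\xi_e\ne\zeta_e$. Require that these variables sum to one, that $x^1$ and $x^2$ lie in their products of simplices, and that

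$$x^1_{u,\xi}\ge\sum_{e\in E(u)}\sum_{\zeta}\lambda_{e,\xi,\zeta},\qquad x^2_{v,\zeta}\ge\sum_{e\in E(v)}\sum_{\xi}\lambda_{e,\xi,\zeta}.$$

Every pair $\alpha\ne\alpha'$ extends to a solution. Conversely, given a solution, draw $(e,\xi,\zeta)$ according to $\lambda$, and label the stars of the two ends of $e$ by $\xi$ and $\zeta$. Label the star of every other node at random, with probabilities proportional to the slacks of the above inequalities at this node. These slacks sum to the probability that $e$ misses the node. We thus obtain random labelings $\alpha\ne\alpha'$ such that $([\alpha]_1,[\alpha']_2)$ has expectation $(x^1,x^2)$. □

Now let $\Sigma$ be a partition system. By introducing variables for partial sums, we split each equation (1) into equations $x_a+x_b=x_c$ in three distinct variables. Every binary solution extends to the new variables, and the length grows by a constant factor. For the $j$-th of the new equations, say $x_{a_j}+x_{b_j}=x_{c_j}$, we introduce a private copy $v_j$ of the variables $(x^1,x^2,x^0)$. We define

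$$P(\Sigma,h)=\{(x,v)\mid 0\le x\le1,\ x_0=1,\ (x_{a_j},x_{b_j},x_{c_j};v_j)\in R\text{ for all } j\}.$$

Note that the equations (1) are not imposed on this polytope.

**Lemma 4.2.** *The polytope $P(\Sigma,h)$ is a 0/1-polytope.*

*Proof:* We use threshold rounding, as for submodular functions [16]. Let $(x,v)\in P(\Sigma,h)$. For each $j$, write $(x_{a_j},x_{b_j},x_{c_j};v_j)$ as the expectation of a random vertex of $R$. If both a vertex $b(\alpha)$ and a vertex $c(\alpha')$ have positive probability, we can remove one of them by (4), without adding a vertex of either type. So we may assume that one of these two types does not occur. The occurring patterns $(s,t,w)$ then form a chain, and the events $s=1$, $t=1$, $w=1$ are nested.

Choose $\tau$ uniformly in $(0,1]$, and set $\bar x_i=1$ if $x_i\ge\tau$ and $\bar x_i=0$ otherwise. The joint distribution of nested events is determined by their probabilities. Hence $(\bar x_{a_j},\bar x_{b_j},\bar x_{c_j})$ is distributed like the pattern of the $j$-th random vertex. Draw $\bar v_j$ from the distribution of this vertex conditioned on the pattern. Then $(\bar x,\bar v)$ is a random binary point of $P(\Sigma,h)$ with expectation $(x,v)$. □

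Linear optimization over $P(\Sigma,h)$ is easy. Minimizing over $v_j$ for each of the five patterns leaves a linear function of $(s,t,w)$ plus a multiple of $st$, whose coefficient is nonpositive by (4). Together with the constraints $s\le w$ and $t\le w$, this is a minimum cut problem [11].

### 4.2. A Single Equation

Our next aim is to show that small formulations of $R$ have a face on which $s+t=w$. We first define a family of valid inequalities for $R$.

Set $\sigma_u=1$ for $u\in V_1$ and $\sigma_u=-1$ for $u\in V_2$. For $z\in\{\pm1\}^E$, let

$$\nu_u(z)=\sigma_u\sum_{e\in E(u)}z_e,\qquad g_i(z)=\sum_{u\in V_i}\max\{0,1-\nu_u(z)\},\qquad g_0(z)=\sum_{e\in E}z_e .$$

We say that $z$ *satisfies* $u$ if $\nu_u(z)\ge1$. Let $Z_W$ be the set of all $z$ satisfying every node of $W$, and write $Z_i=Z_{V_i}$. For $i=1,2$, we have $g_i(z)=0$ exactly for $z\in Z_i$. Moreover,

$$g_1(z)\ge h-g_0(z),\qquad g_2(z)\ge h+g_0(z). \tag{5}$$

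In particular, $Z_1$ and $Z_2$ are disjoint.

For $\beta\in\{\pm1\}^{E\times[\ell]}$, define $\beta[\alpha]\in\{\pm1\}^E$ by $\beta[\alpha]_e=\beta_{e,\alpha_e}$. There are linear functions $G_1,G_2,G_0$, depending on $\beta$, such that

$$G_1([\alpha]_1)=g_1(\beta[\alpha])+g_0(\beta[\alpha])-1,\qquad G_2([\alpha]_2)=g_2(\beta[\alpha]),\qquad G_0([\alpha]_0)=g_0(\beta[\alpha])$$

for all $\alpha$. Indeed, the right hand sides are sums of terms depending on a single star of $V_1$, a single star of $V_2$, and a single edge, respectively. We set

$$L_\beta=G_1(x^1)+G_2(x^2)-G_0(x^0)+s.$$

The values of $L_\beta$ are given in Table 1, where the entry for $d(\alpha,\alpha')$ follows from (5). Thus $L_\beta\ge0$ is valid for $R$.

The next two lemmas show that $Z_1$ and $Z_2$ are hard to distinguish algebraically. The proof of the first follows the method of [1].

**Lemma 4.3.** *No real polynomial of degree at most $h/32$ equals zero on $Z_1$ and one on $Z_2$.*

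*Proof:* The monomials $z^S=\prod_{e\in S}z_e$ form a basis of the functions on $\{\pm1\}^E$. Order them by degree and then lexicographically. For a node set $W$, call a monomial *$W$-reducible* if it agrees on $Z_W$ with a linear combination of smaller monomials. Every function $f$ agrees on $Z_W$ with a unique linear combination $N_W(f)$ of $W$-irreducible monomials. Observe that fixing variables to $\pm1$ never increases a monomial.

We first show that $N_W(z^S)$ only contains variables in $S\cup E(W)$. Let $e$ be any other edge. If $z^T$ is $W$-reducible and $e\notin T$, we can set $z_e=1$ in the corresponding relation and then multiply by $z_e$. This shows that $z^{T\cup\{e\}}$ is $W$-reducible. Hence setting $z_e=1$ turns irreducible monomials into irreducible ones. By uniqueness, it leaves $N_W(z^S)$ unchanged, as claimed.

For $S\subseteq E$ with $|S|\le\Delta h/32$, call $W$ *$S$-bound* if $|W|\le h/4$ and every $u\in W$ has at least $\Delta/2$ edges that belong to $S$ or have both ends in $W$. In this case, (3) yields

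$$\Delta|W|/2\le|S|+\Delta|W|/4,$$

so that $|W|\le4|S|/\Delta\le h/8$. The union of two $S$-bound sets is therefore $S$-bound, and there is a largest one, denoted by $W(S)$. It is monotone in $S$, and $W(\emptyset)=\emptyset$. We claim that

$$N_W(z^S)=N_{W(S)}(z^S)\qquad\text{if } W(S)\subseteq W \text{ and } |W|\le h/4. \tag{6}$$

If $W\neq W(S)$, then $W$ is not $S$-bound. So some $u\in W$ has a set $E'$ of more than $\Delta/2$ edges that leave $W$ and do not belong to $S$. Clearly $u\notin W(S)$. Let $W'=W\setminus\{u\}$. Setting $z_e=\sigma_u$ for all $e\in E'$ maps $Z_{W'}$ into $Z_W$. Thus a $W$-reducible monomial without variables in $E'$ is also $W'$-reducible. As $E'$ is disjoint from $S\cup E(W')$, all monomials of $N_{W'}(z^S)$ are $W$-irreducible. Hence $N_W(z^S)=N_{W'}(z^S)$, and (6) follows by induction on $|W|$.

Define a linear map $\Phi$ on the polynomials of degree at most $\Delta h/32$ by $\Phi(z^S)=N_{W(S)}(z^S)$. Then $\Phi(1)=1$. Let $U$ be a set of at most $h/32$ nodes, and let $f$ depend only on the variables in $E(U)$ and vanish on $Z_U$. Since $U\subseteq W(E(U))$, we obtain from (6) that

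$$\Phi(f)=N_{W(E(U))}(f)=0. \tag{7}$$

Now suppose that $f$ has degree at most $h/32$ and equals zero on $Z_1$ and one on $Z_2$. Let $\kappa(z)\in Z_1$ arise from $z$ by setting all edges of each unsatisfied node $u\in V_1$ to $\sigma_u$. Then $f=f-f\circ\kappa$ is a linear combination of functions $z^S-\kappa(z)^S$ with $|S|\le h/32$. To each of them we can apply (7), with $U$ the set of nodes of $V_1$ met by $S$. So $\Phi(f)=0$. Using $V_2$ instead, we get $\Phi(1-f)=0$. This contradicts $\Phi(1)=1$. □

We now pass from degree to rank as in [20, 22].

**Lemma 4.4.** *Let $C$ be a real matrix with rows indexed by all $\alpha$ and columns indexed by all $\beta$. Assume that $C_{\alpha\beta}=0$ if $\beta[\alpha]\in Z_1$ and $C_{\alpha\beta}=1$ if $\beta[\alpha]\in Z_2$. Then $C$ has rank at least $2^h$.*

*Proof:* Let $m=|E|=\Delta h$. By Lemma 4.3 and linear algebra, there is a function $\varphi$ supported on $Z_1\cup Z_2$ that is orthogonal to all monomials of degree at most $h/32$ and has a nonzero sum over $Z_2$. Set $f(z)=\varphi(z)z^E$, and let $f'$ agree with $f$ on $Z_2$ and vanish elsewhere. Then $f$ has degree less than $m-h/32$, while the coefficient of $z^E$ in $f'$ is nonzero.

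Consider the matrices $D_{\alpha\beta}=f(\beta[\alpha])$ and $D'_{\alpha\beta}=f'(\beta[\alpha])$, and view their rows as multilinear polynomials in $\beta$. The rows of $D$ contain at most $2^m\ell^{m-h/32}$ different monomials, which bounds the rank of $D$. Row $\alpha$ of $D'$ contains the monomial $\prod_e\beta_{e,\alpha_e}$, and no other row does. So $D'$ has rank $\ell^m$.

The matrix $D'$ is the entrywise product of $D$ and $C$, and rank is submultiplicative under this product. Hence the rank of $C$ is at least $\ell^{h/32}2^{-m}=2^{\Delta h}\ge 2^h$. □

**Lemma 4.5.** *Let $Q$ be a nonempty set as in Section 2, of size $r$ with $(r+1)^2+h\ell^\Delta<2^h$. Let $\pi$ be an affine map with $\pi(Q)\subseteq R$. Then there are a labeling $\alpha$ and a face $F$ of $Q$ such that $s+t=w$ holds on $\pi(F)$, and $F$ contains every point of $Q$ that is mapped to $o$, $b(\alpha)$ or $c(\alpha)$.*

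*Proof:* Append a diagonal entry one to $A(y)$, and call the result $\hat A(y)$. By (2), there are matrices $U_\beta\succeq0$ with

$$L_\beta(\pi(y))=\operatorname{tr}(U_\beta\hat A(y))\qquad\text{for all } y\in Q.$$

Fix $\alpha$. Setting to zero all coordinates of $(x^1,x^2,x^0)$ that vanish at $d(\alpha,\alpha)$ defines a face of $R$ with vertices $o,b(\alpha),c(\alpha),d_0,d(\alpha,\alpha),a_0$. On this face, we can write $x^i=\mu_i[\alpha]_i$ for $i=1,2$. The inequality $s+\mu_2\le w$ is valid on it and is tight at all vertices except $d_0$. The other five vertices therefore span a face $R_\alpha$ of $R$. Checking these five points shows that

$$L_\beta=\mu_1\,g_1(\beta[\alpha])+\mu_2\,g_2(\beta[\alpha])+(s+t-w)\qquad\text{on } R_\alpha. \tag{8}$$

Let $\mathcal W_1$ be the sum of the ranges of $\hat A(y)$ over all $y\in Q$ mapped to $o$ or $b(\alpha)$. Let $\mathcal W_2$ be the corresponding sum for $c(\alpha)$. Then

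$$F_\alpha=\{y\in Q\mid \pi(y)\in R_\alpha,\ \operatorname{range}\hat A(y)\subseteq\mathcal W_1+\mathcal W_2\}$$

is a face of $Q$ containing all points mapped to $o$, $b(\alpha)$ or $c(\alpha)$.

Suppose that the lemma is false. Then every $F_\alpha$ contains a point $y_\alpha$ at whose image $s+t-w$ takes a value $\tau_\alpha\ne0$. Let $\mu_\alpha$ be the value of $\mu_1$ at this image. Write $\hat A(y_\alpha)=Y_\alpha+Y'_\alpha$, where the columns of $Y_\alpha$ lie in $\mathcal W_1$ and those of $Y'_\alpha$ lie in $\mathcal W_2$. These two matrices need not be symmetric. Define

$$C_{\alpha\beta}=\frac{\operatorname{tr}(U_\beta Y_\alpha)-\mu_\alpha\, g_1(\beta[\alpha])}{\tau_\alpha}.$$

Recall that the product of two positive semidefinite matrices is zero if its trace is zero. If $\beta[\alpha]\in Z_1$, then $L_\beta$ vanishes at $o$ and $b(\alpha)$, so $U_\beta$ vanishes on $\mathcal W_1$. This gives $C_{\alpha\beta}=0$. If $\beta[\alpha]\in Z_2$, then $U_\beta$ vanishes on $\mathcal W_2$. In this case $\operatorname{tr}(U_\beta Y_\alpha)=L_\beta(\pi(y_\alpha))$, and (8) gives $C_{\alpha\beta}=1$.

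By Lemma 4.4, the rank of $C$ is at least $2^h$. On the other hand, the matrix with entries $\operatorname{tr}(U_\beta Y_\alpha)$ has rank at most $(r+1)^2$. The matrix with entries $g_1(\beta[\alpha])$ has rank at most $h\ell^\Delta$, since these entries are linear in $[\alpha]_1$. This contradicts the assumption on $r$. □

### 4.3. General Case

The face in Lemma 4.5 contains *all* preimages of the three points. For this reason, we can apply the lemma to all equations at the same time.

**Theorem 4.6.** *For every partition system $\Sigma$ and every $k\ge1$, there is a 0/1-polytope $P$, whose variables include those of $\Sigma$, with the following properties.*

*(a) It has a linear formulation with $O(k|\Sigma|)$ variables and constraints and with all coefficients in $\{0,\pm1\}$.*

*(b) Every linear or semidefinite formulation $(Q,\pi)$ of $P$ of size at most $2^k$ has a face $F$ with*

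$$\operatorname{conv}X(\Sigma)\subseteq\rho(F)\subseteq K(\Sigma),$$

*where $\rho(y)$ is the restriction of $\pi(y)$ to the variables of $\Sigma$.*

*Proof:* As $\ell$ and $\Delta$ are constants, we can choose an admissible $h=O(k)$ with $(2^k+1)^2+h\ell^\Delta<2^h$. Let $P=P(\Sigma,h)$. It is a 0/1-polytope by Lemma 4.2, and (a) follows from Lemma 4.1.

For each $j$, restricting $\pi$ to the coordinates $(x_{a_j},x_{b_j},x_{c_j};v_j)$ maps $Q$ into $R$. Let $\alpha_j$ and $F_j$ be given by Lemma 4.5, and let $F$ be the intersection of all faces $F_j$. All equations $x_{a_j}+x_{b_j}=x_{c_j}$ hold on $\pi(F)$, so $\rho(F)\subseteq K(\Sigma)$.

Conversely, let $x\in X(\Sigma)$, extended by its partial sums. Each triple $(x_{a_j},x_{b_j},x_{c_j})$ is $(0,0,0)$, $(1,0,1)$ or $(0,1,1)$. Choose $v_j$ such that the triple is completed to $o$, $b(\alpha_j)$ or $c(\alpha_j)$, respectively. Then $(x,v)\in P$, and any preimage of this point in $Q$ belongs to every $F_j$. Hence $x\in\rho(F)$. □

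If the formulation is ideal, then $\rho(F)=\operatorname{conv}X(\Sigma)$. By Example 2.1, the polytope of any instance of the model in [5] can thus be forced to be a projection of a face of every ideal formulation of size at most $2^k$.

**Example 4.1.** Let $\Sigma$ require that $x_1+x_2$, $x_2+x_3$ and $x_1+x_3$ all equal one. Then $X(\Sigma)$ is empty, and the only point of $K(\Sigma)$ has $x_1=x_2=x_3=1/2$. If the face $F$ is nonempty, the formulation has a fractional extreme point. However, Theorem 4.6 does not exclude that $F$ is empty. To force denominators, we need infeasible systems whose infeasibility cannot be recognized by a small formulation.

## 5. Denominators

We now construct a partition system all of whose small linear relaxations have large denominators. Throughout, $n$ is sufficiently large, and $p$ is a prime with $2^n<p<8^n$. A number is *$p$-integral* if it is rational and its denominator is not divisible by $p$.

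### 5.1. Counting Modulo a Prime

We start from a contradiction of Tseitin type modulo $p$; compare [6]. Consider a $2n\times2n$ matrix with entries in $\{0,\dots,p-1\}$, and call its rows and columns *lines*. The *target* of the first row is one, and the target of every other line is zero. Clearly, the line sums cannot all be congruent to their targets modulo $p$.

We express these congruences by short linear equations in binary variables. For every line, with entries $X_1,\dots,X_{2n}$, we require

$$S_{j-1}+X_j=T_j,\qquad S_j+p\,e_j=T_j\qquad (j=1,\dots,2n). \tag{9}$$

Here $S_0=0$, the constant $S_{2n}$ is the target, and $e_j$ is a binary variable. All numbers are written with $3n+1$ bits, so each bit of $p\,e_j$ is either zero or $e_j$. Each addition $Y+Y'=T$ in (9) is replaced by the equations

$$Y_i+Y'_i+c_i=T_i+2c_{i+1}\qquad (i=0,\dots,3n)$$

in the bits of these numbers, with private binary carry variables and $c_0=c_{3n+1}=0$. We call the resulting system $B_p$. Each equation contains at most five variables. The set $I$ of variables does not depend on $p$, and $M=|I|=O(n^3)$.

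**Lemma 5.1.** *The system $B_p$ has no $p$-integral solution. However, there are probability distributions $\mu_S$ on $\{0,1\}^S$, for all $S\subseteq I$ with $|S|\le2n$, with the following properties. They are consistent under taking marginals, and if $S$ is the set of variables of an equation, then $\mu_S$ is supported on solutions of this equation.*

*Proof:* Summing the bit equations with weights $2^i$ shows that every real solution satisfies (9). So the sum of each line equals its target plus $p\sum_je_j$. Now compare the total over the rows with the total over the columns. It follows that $1/p$ is an integer combination of the variables $e_j$, which proves the first claim.

For a set $\mathcal L$ of at most $2n$ lines, consider a uniformly random matrix conditioned on the congruences for $\mathcal L$. If $|\mathcal L|<2n$, every further line has an entry that lies on no line of $\mathcal L$. This entry is uniform and independent of all others. Hence the congruence for the further line has positive probability, and conditioning on it does not change the joint distribution of the entries on the lines of $\mathcal L$.

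Assign the bits of each matrix entry to its row, and every other variable to the line for which it was introduced. By carrying out the additions modulo $p$, each variable becomes a function of the entries of its line. Define $\mu_S$ by taking for $\mathcal L$ the lines assigned to $S$. Consistency follows from the previous paragraph. Every equation contains a bit of some $T_j$, which is assigned to the line of this equation. The congruence of this line is therefore imposed, and the equation holds. □

Next we disguise $B_p$ in many different ways. Set $\Gamma=2^{15}nM^2$ and $\Omega=[\Gamma^2/2]\times\{0,1\}$, so that $|\Omega|=\Gamma^2$. We use the marginal system

$$\Sigma_n=\Sigma(I,\Omega,5).$$

It does not depend on $p$. Its length and its number $N$ of variables are polynomial in $n$.

A *key* is a vector $\theta\in\{0,1\}^{I\times[\Gamma^2/2]}$. It translates the label $(a,\varepsilon)\in\Omega$ of a variable $v\in I$ into the bit $\theta_{v,a}\oplus\varepsilon$. For $\xi\in\Omega^S$, we denote the resulting bits by $\theta[\xi]\in\{0,1\}^S$. Given $p$ and $\theta$, call the variable $x_{S,\xi}$ *forbidden* if $S$ is the set of variables of an equation of $B_p$ that is violated by $\theta[\xi]$. Then

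$$\text{no } p\text{-integral solution of the equations of } \Sigma_n \text{ vanishes on all forbidden variables.} \tag{10}$$

This holds even without sign constraints. Indeed, given such a solution, set $\bar z_v=\sum_\omega\theta[\omega]\,x_{\{v\},\omega}$ for $v\in I$. On the variable set $S$ of an equation, $\bar z$ agrees with $\sum_\xi x_{S,\xi}\,\theta[\xi]$, which is an affine combination of solutions of this equation. So $\bar z$ would be a $p$-integral solution of $B_p$.

### 5.2. Small Relaxations

We show that, for some key, a small linear relaxation of $\Sigma_n$ contains a point at which all forbidden variables are exponentially small. The argument follows [7, 10, 14]. For our purposes it is essential that the error is exponentially small.

For $z\in\{0,1\}^I$, let $\chi_S(z)=(-1)^{\sum_{v\in S}z_v}$. Let $m_S$ be the expectation of $\chi_S$ under $\mu_S$. We define

$$\psi=\sum_{|S|\le2n}m_S\chi_S,\qquad \tilde{\mathbb E}_\theta f=\mathbb E_\gamma\big[f(\gamma)\,\psi(\theta[\gamma])\big],$$

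where $\gamma$ is uniform in $\Omega^I$. For every key, the bits $\theta[\gamma]$ are uniform and independent. If $\gamma$ is fixed to $\xi$ on a set $S$ with $|S|\le5$, the conditional expectation of $\psi(\theta[\gamma])$ is therefore $2^{|S|}\mu_S(\theta[\xi])$. Regarding each variable $x_j$ of $\Sigma_n$ as the function $\gamma\mapsto x_j(\gamma)$, we obtain

$$\tilde{\mathbb E}_\theta1=1,\qquad\tilde{\mathbb E}_\theta x_j=0\quad\text{if } x_j \text{ is forbidden.} \tag{11}$$

We write $t_-=\max\{0,-t\}$.

**Lemma 5.2.** *For every $f:\Omega^I\to[0,1]$ and a uniformly random key $\theta$, the expectation of $(\tilde{\mathbb E}_\theta f)_-$ is at most $2\cdot32^{-n}$.*

*Proof:* By convexity, we may assume that $f$ is the indicator function of a set. We split this set into parts as follows. As long as the remaining set $G'$ has measure at least $\Gamma^{-n}$, choose an inclusion-wise maximal $J\subseteq I$ such that some $\xi\in\Omega^J$ is the restriction of at least a fraction $\Gamma^{-|J|}$ of $G'$. The empty set has this property, so $J$ exists. Remove the part $G=\{\gamma\in G'\mid\gamma_J=\xi\}$.

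The measure of $G$ lies between $\Gamma^{-n-|J|}$ and $\Gamma^{-2|J|}$, hence $|J|\le n$. By maximality, for every $T\subseteq I\setminus J$, each value of $\gamma_T$ occurs in at most a fraction $\Gamma^{-|T|}$ of $G$.

We have $|\psi|\le(M+1)^{2n}\le(4M^2)^n$. So the final remainder contributes at most $(4M^2/\Gamma)^n\le32^{-n}$ in absolute value. It remains to show that, for each part $G$, the average $\Psi(\theta)$ of $\psi(\theta[\gamma])$ over $G$ satisfies $\mathbb E_\theta\Psi_-\le32^{-n}$.

For $T\subseteq I\setminus J$, let $b_T(\theta)$ be the average of $\chi_T(\theta[\gamma])$ over $G$. Then $b_\emptyset=1$ and

$$\Psi=\sum_{T\subseteq I\setminus J}\kappa_Tb_T,\qquad\text{where}\quad\kappa_T=\sum_{S\subseteq J,\ |S\cup T|\le2n}m_{S\cup T}\,\chi_S(\theta[\xi]).$$

We always have $|\kappa_T|\le2^n$. If $|T|\le n$, the last sum runs over all $S\subseteq J$. In this case $2^{-|J|}\kappa_T$ is the expectation, under $\mu_{J\cup T}$, of $\chi_T$ times the indicator of the event $z_J=\theta[\xi]$. In particular, $|\kappa_T|\le\kappa_\emptyset$. Setting $B=\sum_{T\ne\emptyset}|b_T|$ and $B'=\sum_{|T|>n}|b_T|$, we get $\Psi\ge\kappa_\emptyset(1-B)-2^nB'$ and thus

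$$\Psi_-\le2^n(B^n+B'). \tag{12}$$

The function $b_T$ is a multilinear polynomial of degree at most $|T|$ in the independent signs $(-1)^{\theta_{v,a}}$. The absolute values of its coefficients sum to at most one, and each is at most $(2/\Gamma)^{|T|}$. So $\|b_T\|_2^2\le(2/\Gamma)^{|T|}$. By the hypercontractive inequality [17, Theorem 9.21],

$$\|b_T\|_n\le(n-1)^{|T|/2}\|b_T\|_2\le(2n/\Gamma)^{|T|/2}=(128M)^{-|T|}.$$

There are at most $M^i$ sets $T$ of size $i$. Hence $\|B\|_n\le1/127$ and $\mathbb E_\theta B'\le128^{-n}/127$. Now (12) yields $\mathbb E_\theta\Psi_-\le2^n\cdot64^{-n}=32^{-n}$. □

**Lemma 5.3.** *Let $F$ be a polyhedron without lines, given by equations and $r\le2^n$ inequalities. Let points $y(\gamma)\in F$ be given for all $\gamma\in\Omega^I$. For each variable $x_j$ of $\Sigma_n$, let $\Lambda_j$ be an affine function that is nonnegative on $F$ and satisfies $\Lambda_j(y(\gamma))\le4^nx_j(\gamma)$ for all $\gamma$. Then, for each $p$, there are a key and a vertex $y$ of $F$ such that $\Lambda_j(y)<2^{-n}$ for all forbidden variables $x_j$.*

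*Proof:* Let $\Lambda^\theta$ be the sum of the functions $\Lambda_j$ over the variables forbidden by $\theta$. Its minimum $c_\theta\ge0$ on $F$ is attained at a vertex. It suffices to show that $\mathbb E_\theta c_\theta<2^{-n}$.

Consider the slacks of the inequalities at the points $y(\gamma)$, as functions of $\gamma$. Discard those that vanish identically, and scale the others to functions $f_i$ with maximum one. By (2),

$$\Lambda^\theta(y(\gamma))=c_\theta+\sum_iu_i(\theta)f_i(\gamma)$$

with $u_i(\theta)\ge0$. Evaluating at a maximizer of $f_i$ shows that $u_i(\theta)\le4^nN$.

The functions $f'_j(\gamma)=x_j(\gamma)-4^{-n}\Lambda_j(y(\gamma))$ also take values in $[0,1]$. If $x_j$ is forbidden, then (11) shows that $\tilde{\mathbb E}_\theta$ maps $\Lambda_j(y(\cdot))$ to $-4^n\tilde{\mathbb E}_\theta f'_j$. Applying $\tilde{\mathbb E}_\theta$ to the last display, we obtain

$$c_\theta\le4^n\sum_j(\tilde{\mathbb E}_\theta f'_j)_-+4^nN\sum_i(\tilde{\mathbb E}_\theta f_i)_- ,$$

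where the first sum may be taken over all variables. None of the functions $f_i$ and $f'_j$ depends on $\theta$. So Lemma 5.2 gives

$$\mathbb E_\theta c_\theta\le4^nN(r+1)\cdot2\cdot32^{-n}\le4N\cdot4^{-n}.$$

This is less than $2^{-n}$, since $N$ is polynomial in $n$. □

### 5.3. Linear Formulations

We can now prove our main result.

**Theorem 5.4.** *For every sufficiently large $n$, there is a 0/1-polytope $P_n$ that has a linear formulation with $n^{O(1)}$ variables and constraints and with all coefficients in $\{0,\pm1\}$, such that every linear formulation of $P_n$ of size at most $2^n$ has both of the following properties.*

*(a) Its fractionality is larger than $2^n$.*

*(b) Some inequality has, at some vertex, a slack of height larger than $2^n$.*

*Proof:* Let $P_n$ be the polytope of Theorem 4.6 for $\Sigma_n$ and $k=n$. Consider a linear formulation of size $r\le2^n$, and let $F$ and $\rho$ be as in that theorem. Each binary point $x(\gamma)$ is a vertex of $\rho(F)$, so it is the image of a vertex $y(\gamma)$ of $F$.

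For (a), choose any $p$ and apply Lemma 5.3 with $\Lambda_j(y)=\rho(y)_j$. We obtain a key and a vertex $y$ such that all forbidden coordinates of $\rho(y)\in K(\Sigma_n)$ are less than $2^{-n}$. Suppose that all coordinates of $\rho(y)$ have denominators at most $2^n$. Then the forbidden ones are zero, and all are $p$-integral because $p>2^n$. This contradicts (10).

For (b), suppose that all slacks $\eta_i(y)$ at all vertices have height at most $2^n$. We will replace $\rho$ by a map with $p$-integral coefficients, for a suitable $p$. For $j\ne0$, the function $\rho(y)_j$ has minimum zero on $F$. By (2), we can thus write

$$\rho(y)_j=\sum_{i\in I_j}\lambda_{ji}\,\eta_i(y)\qquad\text{for all } y\in F, \tag{13}$$

with positive real numbers $\lambda_{ji}$ and suitable index sets $I_j$.

For unknowns $\lambda'_{ji}$ with $i\in I_j$, define $\rho'(y)_0=1$ and $\rho'(y)_j=\sum_{i\in I_j}\lambda'_{ji}\eta_i(y)$. We require that $\rho'(y)$ satisfies the equations of $\Sigma_n$ for every vertex $y$ of $F$. This is a linear system in at most $Nr$ unknowns, and it has the real solution $\lambda$. Multiply the equations for each vertex by the denominators of its $r$ slacks. Then all coefficients become integers of absolute value at most $2^{n(r+1)}$. By Cramer's rule, the system has a rational solution $\lambda'$ with a common denominator

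$$D\le\big(Nr\,2^{n(r+1)}\big)^{Nr}.$$

Hence $D$ has at most $\log_2D\le4^nn^{O(1)}$ prime factors. The number of primes between $2^n$ and $8^n$ is of order $8^n/n$, so we can choose $p$ not dividing $D$. For every vertex $y$ of $F$, the vector $\rho'(y)$ is then a $p$-integral solution of the equations of $\Sigma_n$.

Now set $\Lambda_0=1$ and $\Lambda_j=\sum_{i\in I_j}\eta_i$ for $j\neq0$. If $x_j(\gamma)=0$, then $\Lambda_j(y(\gamma))=0$ by (13). Otherwise $\Lambda_j(y(\gamma))\le r2^n\le4^n$. By Lemma 5.3, there are a key and a vertex $y$ with $\Lambda_j(y)<2^{-n}$ for all forbidden $x_j$. Every nonzero slack at $y$ is at least $2^{-n}$. So $\eta_i(y)=0$ for all $i\in I_j$ whenever $x_j$ is forbidden, and $\rho'(y)$ vanishes on all forbidden variables. This again contradicts (10). □

By Hadamard's inequality, the compact formulation of $P_n$ has fractionality at most $2^{n^{O(1)}}$. So (a) is tight up to the polynomial in the exponent. Statement (b) does not refer to the projection, and it holds for every scaling of the inequalities.

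**Corollary 5.5.** *For large $n$, the polytope $P_n$ is not the image, under any real affine map, of any of the following:*

*(a) a 2-level polytope with at most $2^n$ facets;*

*(b) a 0/1-polytope given by equations and at most $2^n$ inequalities with integer data, such that in each inequality the absolute values of the coefficients and of the right hand side sum to at most $2^n$;*

*(c) a polyhedron $\{y\mid By\le b\}$, where $B$ is totally unimodular, has full column rank and has at most $2^{n/2}$ rows, and $b$ is an integer vector with entries of absolute value at most $2^{n/2}$.*

*Proof:* In each case, the slacks at the vertices are integers between $0$ and $2^n$, so Theorem 5.4 (b) applies. In case (a), the inequalities can by definition be scaled such that these slacks are zero or one. Case (b) is clear. In case (c), each nonzero slack at a vertex is, up to sign, a minor of $(B\mid b)$ containing the last column, and we expand along this column. □

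### 5.4. Semidefinite Formulations

Lemma 5.2 only applies to scalar slacks. For a fixed bound on the denominators, however, a simpler argument also covers semidefinite formulations.

Let $\operatorname{sxc}(n)$ be the smallest size of a semidefinite formulation of the Boolean quadric polytope on $n$ variables. This polytope is isomorphic to the cut polytope of $K_{n+1}$ [8]. Clearly $\operatorname{sxc}(n)\le2^n$. Lee, Raghavendra and Steurer [15] proved that $\operatorname{sxc}(n)\ge2^{\Omega(n^{2/13})}$. A recent preprint of Pelleriti and Pokutta [19] gives the bound $2^{\Omega(n)}$ for the stable set polytopes of certain graphs on $n$ nodes. These are projections of faces of the Boolean quadric polytope, so the same bound follows for $\operatorname{sxc}(n)$.

**Theorem 5.6.** *Fix $q\ge1$. For every $n>q$, there is a 0/1-polytope with a linear formulation having $O(n^{q+2})$ variables and constraints, such that each of its semidefinite formulations of fractionality at most $q$ has size at least $\operatorname{sxc}(n)$.*

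*Proof:* Apply Theorem 4.6 to $\Sigma=\Sigma([n],\{0,1\},q+1)$ and $k=n$. Consider a formulation of fractionality at most $q$. We may assume that its size is at most $2^n$, so that it has a face $F$ as in that theorem.

Let $y$ be an extreme point of $F$. The point $\rho(y)\in K(\Sigma)$ is a consistent family of distributions on sets of at most $q+1$ variables. All positive probabilities are at least $1/q$, so all supports have at most $q$ elements.

Start with $J=\emptyset$, and add variables to $J$ as long as this enlarges the support of the distribution on $J$. We end with $|J|\le q-1$. For each $v\notin J$, the distribution on $J\cup\{v\}$ then makes $v$ a function of the variables in $J$. Drawing the values on $J$ and applying these functions defines a distribution on $\{0,1\}^n$. Since $|J\cup\{u,v\}|\le q+1$ for all $u$ and $v$, its marginals on single variables and on pairs are those given by $\rho(y)$.

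Now project $\rho(F)$ to the coordinates giving the probabilities that one variable, or two variables, equal one. We have shown that every extreme point of $F$ is mapped into the Boolean quadric polytope. All vertices of this polytope are attained, because $X(\Sigma)\subseteq\rho(F)$. So $F$ is a formulation of the Boolean quadric polytope, and its size is at least $\operatorname{sxc}(n)$. □

## 6. Conclusion

We have shown that the existence of a compact linear formulation for a Boolean optimization problem does not imply the existence of a compact formulation with simple vertices. For the polytopes $P_n$, no choice of additional variables yields a linear formulation that is small and has moderate denominators. This covers every choice of subexpressions in the model of [5]. The reason is that the faces of a small formulation can be forced to express constraints that are not visible in the polytope itself.

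Our polytopes are constructed for this purpose, and their dimension is a polynomial of high degree in $n$. We do not know whether a classical example, such as the spanning tree polytope, behaves in the same way. It also remains open whether Theorem 5.4 (a) holds for semidefinite formulations, and whether the bound on the coefficients in Corollary 5.5 (b) can be dropped.
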